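\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\Conn}{\textsc{Collision-Free Movement to Connectivity}\xspace}
\newcommand{\ToPi}{\textsc{Collision-Free Movement to~$\Pi$}\xspace}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\title{Collision-free Movement to Connectivity:\\ A Single-Exponential Algorithm for Minor-Free Graphs\\ and Hardness on Unit Disk Graphs and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \Conn, $k$ main robots on an $n$-vertex graph have to reach a connected formation. They share the graph with obnoxious robots, which act as movable obstacles, and all robots together may make at most $c$ moves. Molter and Zehavi showed that the problem is fixed-parameter tractable in $k+c$ on planar graphs.

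We give a deterministic $2^{O(c)}\cdot n^{O(1)}$-time algorithm for planar graphs, and more generally for $K_h$-minor-free graphs with $h$ fixed. The numbers of robots are unrestricted. We also prove that the problem is W[1]-hard in $k+c$ on unit disk graphs and NP-hard on subdivided stars. This answers the three specific questions posed by Molter and Zehavi.
\end{abstract}

\section{Introduction}

A team of robots often has to reach a formation of a certain kind, without any robot having a prescribed destination. A basic example is a team that must restore its communication network in a crowded environment. Two lines of research each capture a part of this task.
\begin{enumerate}
\item \emph{Coordinated motion planning} forbids collisions, but fixes the destinations~\cite{EGK,DEGKR}.
\item \emph{Movement minimization} only prescribes a property of the formation, but lets robots share vertices~\cite{DHMSGZ,DHM}.
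\end{enumerate}
Molter and Zehavi~\cite{MZ} combined the two in the problem \ToPi, and concentrated on the case where the property $\Pi$ is connectivity. Their parameters are the number $k$ of main robots and the total number $c$ of moves, called the \emph{energy}. They proved that \Conn is W[1]-hard in $k+c$ on general graphs and NP-hard on grids for $k=2$. On planar graphs they obtained fixed-parameter tractability in $k+c$ through Courcelle's theorem. On unit disk graphs they obtained, for the same parameter, a plan of energy at most $2\cdot\mathrm{OPT}+3k$. They left three questions about the connectivity problem:

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
Does the parameter $c$ alone suffice on planar graphs? Is there an exact fixed-parameter algorithm in $k+c$ on unit disk graphs? Is there a polynomial-time algorithm on trees?
\end{minipage}}\end{center}

Two later papers are closely related to the first question. M\"ahlmann et al.~\cite{MOSSSTV} show that first-order logic with predicates for connectivity in a specified subgraph has fixed-parameter tractable model checking on minor-free graphs. Fixed-parameter tractability in $c$ can be deduced from their theorem, by quantifying over the vertices involved in moves. That route uses generic first-order model checking, and gives only an unspecified computable dependence on $c$. N\"ollenburg et al.~\cite{NPW} show, also through model checking, that reconfiguring connected square modular robots is fixed-parameter tractable in the number of moves. They do so by solving a connectivity switching problem on planar graphs of bounded degree.

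\subsection{Our Contributions}

We start with two hardness results (Section~\ref{sec:hard}). The first strengthens the W[1]-hardness theorem of~\cite{MZ} from general graphs to unit disk graphs. Thus the approximation algorithm of~\cite{MZ} cannot be made exact unless $\mathrm{FPT}=\mathrm{W[1]}$.

\begin{restatable}{theorem}{thmudg}\label{thm:udg}
\Conn is W[1]-hard with parameter $k+c$ on unit disk graphs, even if a representation by points is given.
\end{restatable}

The second answers the question about trees. A \emph{subdivided star} is a tree with at most one vertex of degree larger than two.

\begin{restatable}{theorem}{thmtree}\label{thm:tree}
\Conn is NP-hard on subdivided stars.
\end{restatable}

Our main result (Section~\ref{sec:alg}) improves the planar algorithm of~\cite{MZ} for connectivity in three respects. The parameter $k$ disappears, the dependence on $c$ becomes single-exponential, and the graph only has to exclude a fixed minor. The single-exponential bound is what goes beyond the consequence of~\cite{MOSSSTV} described above.

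\begin{restatable}{theorem}{thmmain}\label{thm:main}
For every fixed $h$, \Conn can be solved deterministically in $2^{O(c)}\cdot n^{O(1)}$ time on $K_h$-minor-free graphs, and in particular on planar graphs.
\end{restatable}

The hidden constants depend on $h$, except for the degree of the polynomial. Our proof for planar graphs is elementary. For other minor-free classes, one step uses a structural theorem of~\cite{MOSSSTV}.

The planar algorithm of~\cite{MZ} also handles other properties $\Pi$. In that generality $k$ cannot be dropped, since already the case $c=0$ asks whether a $k$-vertex graph has property $\Pi$. As a by-product, we obtain a single-exponential version of this result too.

\begin{restatable}{theorem}{thmpi}\label{thm:pi}
For every fixed $h$ and every decidable graph property $\Pi$, \ToPi can be solved on $K_h$-minor-free graphs in $2^{O(k+c)}\cdot n^{O(1)}$ time plus $2^{O(k+c)}$ tests of $\Pi$ on $k$-vertex graphs.
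\end{restatable}

\subsection{Further Related Work}

Deligkas et al.~\cite{DEGKR} showed that motion planning with prescribed destinations is fixed-parameter tractable in the energy on planar graphs. Without obnoxious robots, the connectivity problem is fixed-parameter tractable in $k$ on all graphs~\cite{DHM,MZ}. Sliding tokens to some feasible solution within a budget is also studied under the name \emph{solution discovery}~\cite{FGM}.

Geft~\cite{Geft} proved that minimizing the number of moves of pebbles of two colors is NP-hard on subdivided stars when the target configuration is given. Ito et al.~\cite{Ito} gave a related reduction for ball sorting. The proof of Theorem~\ref{thm:tree} uses Geft's stack gadget. What we add is a way to force the target configuration by connectivity alone.

\section{Overview of Results and Techniques}

\paragraph{Hardness Results (Section~\ref{sec:hard}).}
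Both reductions pin down the formation with long paths of main robots, a device taken from~\cite{MZ}. For unit disk graphs we reduce from \textsc{Grid Tiling with~$\le$}, and encode inequalities by slightly perturbed lattice points, as is usual for this problem~\cite{MS,book}. The final formation runs through the columns of the tiling, and the robots that form it arrive along the rows. Each tile is filled with obnoxious robots, and the energy suffices to clear only one of its points. Hence the row and the column have to use the same point of the tile.

\paragraph{Movement on Planar and Minor-Free Graphs (Section~\ref{sec:alg}).}
If $k$ is large, the moves can be spread over the whole graph and still interact through long paths of stationary main robots. So we cannot restrict the graph to a part of small diameter, as is done in~\cite{MZ}.

Instead, we order the vertices along a depth-first forest of the graph induced by the main robots. Such forests are also used to express connectivity in~\cite{MOSSSTV}. We repeatedly merge consecutive intervals of the order, so that each interval with more than one vertex has boundedly many neighboring intervals. Single vertices may keep a large degree, much as in oriented twin-width~\cite{TW6}. As in the dynamic programs of Guillemot and Marx~\cite{GM} and Bonnet et al.~\cite{TW3}, we store partial solutions that live on small connected sets of intervals.

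The main point is that such a partial solution affects global connectivity through only $O(c)$ terminals. This holds even though it may cut the formation into arbitrarily many pieces. We can therefore count cuts modulo two~\cite{CC} and keep only a linear basis of partial solutions~\cite{BCKN}. An enumeration argument of Klazar~\cite{Kla} bounds the number of movement patterns by $2^{O(c)}$.

\section{Preliminaries and Known Results}

We refer to~\cite{book} for parameterized complexity, and write $[m]=\{1,\dots,m\}$. A \emph{unit disk graph} has points in the plane as vertices, and two points are adjacent if and only if their distance is at most a fixed threshold.

\paragraph{Problem Definition.}
An instance $(G,R,O,c)$ consists of a graph $G=(V,E)$ with $n$ vertices, disjoint sets $R,O\subseteq V$, and an integer $c$. The main robots start on $R$ and the obnoxious robots start on $O$. We assume $k=|R|\ge1$ and $n\ge 2$.

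A \emph{plan} is a sequence of steps. In a step, each robot either waits or \emph{moves} along an edge. No two robots may be on the same vertex at the same time, and no two may traverse the same edge in the same step. The \emph{energy} of the plan is its total number of moves. We write $R^\star$ for the set of final positions of the main robots. \ToPi asks for a plan of energy at most $c$ with $G[R^\star]\in\Pi$. In \Conn, $\Pi$ is the class of connected graphs.

\paragraph{First Observations.}
For $f\colon V\to\mathbb Z$ and $A\subseteq V$, let $f(A)=\sum_{v\in A}f(v)$.

\begin{lemma}\label{lem:pot}
Every plan of energy at most $c$ has the following properties.
\begin{enumerate}
\item[(a)] If $f\colon V\to\mathbb Z$ differs by at most one on adjacent vertices, then at least $f(R^\star)-f(R)$ moves of main robots increase $f$.
\item[(b)] $\sum_{v\in R^\star}\dist(v,R)\le c$.
\item[(c)] If $v\in R$ and $\dist(v,V\setminus R)>c$, then $v\in R^\star$.
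\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow by summing over the main robots. For (c), apply (a) to $f(v)=-\min\{c+1,\dist(v,V\setminus R)\}$. This gives $\sum_{v\in R\setminus R^\star}|f(v)|\le c$.
\end{proof}

\paragraph{Twin-Width and Matrices.}
The following known results are needed only for non-planar graphs, and we use twin-width only through them. A \emph{$t$-division} of a matrix splits its rows and its columns into $t$ non-empty intervals each, which creates $t^2$ \emph{zones}.

\begin{theorem}\label{thm:known}
The following statements hold.
\begin{enumerate}
\item[(a)] \cite[Theorem~5.2]{MOSSSTV} Let $h$ be fixed. Given a $K_h$-minor-free graph $G$ and a rooted forest $F\subseteq G$ with $V(F)=V(G)$, one can compute a linear order $\prec$ on $V(G)$ such that $(G,\preceq_F,\prec)$ has bounded twin-width. Here $\preceq_F$ is the ancestor relation. The running time is polynomial, with degree independent of $h$.
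\item[(b)] \cite{TW1} First-order interpretations of binary structures preserve bounded twin-width.
\item[(c)] \cite{TW4} For each class of ordered graphs of bounded twin-width, there is a $t$ such that every $t$-division of one of their adjacency matrices has a zone with at most $t$ distinct rows and at most $t$ distinct columns.
\item[(d)] \cite{MT} For each $t$ there is a $\beta$ such that every $m\times m$ zero-one matrix with more than $\beta m$ ones has a $t$-division with a one in every zone.
\end{enumerate}
\end{theorem}

\section{Hardness Results}\label{sec:hard}

\thmudg*

An instance of \textsc{Grid Tiling with~$\le$} consists of integers $\kappa,N$ and non-empty sets $S_{i,j}\subseteq[N]^2$ for $i,j\in[\kappa]$. The task is to choose $(a_{i,j},b_{i,j})\in S_{i,j}$ such that $a_{i,j}\le a_{i+1,j}$ and $b_{i,j}\le b_{i,j+1}$ wherever these are defined. This is W[1]-hard with parameter $\kappa$~\cite{MS,book}. We may assume $N\ge2\kappa$.

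\begin{construction}\label{con:udg}
Set
\[
L=10N^2,\qquad W=16\kappa^3,\qquad c=\kappa^2(\kappa+1)W+2\kappa^2,
\]
and note that $c<W^2/4$. Each vertex has a \emph{site} $(x,y)\in\mathbb Z^2$ and a \emph{label} $(a,b)\in\{0,\dots,N\}^2$, and is placed at the point $(Lx-a,Ly-b)$. Two points are adjacent if their distance is at most $L+\frac12$. We create the following sites, where $i,j\in[\kappa]$.
\begin{itemize}
\item The \emph{tile} $(iW,2j)$ has one point for each label in $S_{i,j}$. All of them carry obnoxious robots.
\item The \emph{link} $(iW,2j+1)$ has the labels $\{0,1\}\times[N]$ and no robots.
\item The \emph{lane sites} $(x,2j)$, for $0<x<\kappa W$ not divisible by $W$, have the labels $[N]\times\{0\}$ and no robots.
\item The \emph{depot} $(0,2j)$ has the labels $\{0\}\times[2\kappa]$. All of its points carry main robots.
\end{itemize}
Next, let $x_0=W-c$, let $x_i=iW$ for $i\in[\kappa]$, and let $x_{\kappa+1}=\kappa W+c$. For $0\le i\le\kappa$, let $y_i=0$ if $i$ is even and $y_i=2\kappa+2$ otherwise.
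\begin{itemize}
\item The \emph{connector sites} are $(x,y_i)$ for $0\le i\le\kappa$ and $x_i\le x\le x_{i+1}$, together with $(iW,1)$ for $i\in[\kappa]$. Each has a single point, which carries a main robot. Its label is $(0,N)$ at height $2\kappa+2$ and $(0,0)$ otherwise.
\end{itemize}
\end{construction}

The construction takes polynomial time, and $k+c=O(\kappa^6)$. Let $H$ be the graph on the sites in which sites at distance one are adjacent. The edges of the unit disk graph $G$ are as follows.
\begin{itemize}
\item Points of the same site are adjacent.
\item Label $(a,b)$ at $(x,y)$ is adjacent to label $(a',b')$ at $(x+1,y)$ if and only if $a\le a'$. Indeed, the squared distance is at most $L^2+N^2<(L+\frac12)^2$ in this case, and otherwise the distance is at least $L+1$.
\item Symmetrically, label $(a,b)$ at $(x,y)$ is adjacent to label $(a',b')$ at $(x,y+1)$ if and only if $b\le b'$.
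\item All other pairs are at distance at least $\sqrt2(L-N)>L+\frac12$.
\end{itemize}
The tiles, links and connector sites induce a path in $H$ from $s=(x_0,y_0)$ to $t=(x_{\kappa+1},y_\kappa)$, which we call the \emph{backbone}. There are $2\kappa^2$ tiles and links, and $2\kappa^2$ robots in depots. Hence the backbone has exactly $k$ sites. The lane sites form \emph{lanes} of $W-1$ consecutive sites, each site having degree two in $H$. The depots have degree one.

\begin{proof}[Proof of Theorem~\ref{thm:udg}]
$(\Rightarrow)$: Take a solution of the tiling instance. In each tile $(iW,2j)$, move the robot on label $(a_{i,j},b_{i,j})$ to label $(1,b_{i,j})$ of the link above. This takes $\kappa^2$ moves.

For each $j$, there is now a free path from the depot through all cleared points at height $2j$. It uses label $(a_{i,j},0)$ in the lane to the left of tile $(iW,2j)$. For $i=\kappa,\dots,1$, send two robots along this path, one after the other, to that tile. The first continues to label $(0,b_{i,j})$ of the link above, and the second stays. The main robots make $\kappa\sum_i2iW+\kappa^2$ moves, so the energy is $c$. Since $b_{i,j}\le b_{i,j+1}$, the main robots end on a path along the backbone.

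$(\Leftarrow)$: Take a plan of energy at most $c$ with $G[R^\star]$ connected. By Lemma~\ref{lem:pot}(c), $R^\star$ contains the points of $s$ and $t$. By Lemma~\ref{lem:pot}(b), $R^\star$ does not meet all sites of any lane, because
\[
\sum_{q=1}^{W-1}\min\{q,W-q\}=W^2/4>c.
\]
The sites met by $R^\star$ contain an $s$--$t$ path of $H$. This path cannot use a lane or a depot, so it is the backbone. Therefore $R^\star$ consists of exactly one point of each backbone site, and consecutive points are adjacent. Let $(a_{i,j},b_{i,j})\in S_{i,j}$ be the label of the point of $R^\star$ in tile $(iW,2j)$. The adjacencies through the links give $b_{i,j}\le b_{i,j+1}$.

The plan contains three disjoint groups of moves.
\begin{enumerate}
\item Main robots make at least $\kappa^2(\kappa+1)W$ moves to the next site on the right. This is Lemma~\ref{lem:pot}(a), applied to the first coordinate of the site.
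\item Main robots make at least $\kappa^2$ vertical moves into links.
\item Each of the $\kappa^2$ obnoxious robots that start on $R^\star$ makes a move.
\end{enumerate}
These numbers sum to $c$, so there are no other moves. In particular, a main robot can visit a tile only at its point in $R^\star$. Moreover, a main robot that enters a link never leaves it. Thus the robot that ends in tile $(\kappa W,2j)$ only moves to the right. It starts in the depot $(0,2j)$ and passes through the chosen points of all tiles at height $2j$. The first component of the label never decreases on its way, so $a_{1,j}\le\dots\le a_{\kappa,j}$.
\end{proof}

\paragraph{Hardness on Trees.}

\thmtree*

We reduce from \textsc{3-Partition}, which is strongly NP-hard~\cite{GJ}. We are given integers $a_1,\dots,a_{3m}$ strictly between $B/4$ and $B/2$ with sum $mB$, and have to partition them into $m$ sets of sum $B$. We may assume that $m\ge2$ and, after doubling, that $B$ and all $a_i$ are even. The item legs and the first $B$ vertices of the other legs below are the stacks of~\cite[Theorem~7]{Geft}.

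\begin{construction}
Set
\[
q=\sum_{i=1}^{3m}\frac{a_i(a_i+1)}2+\frac{mB(B+1)}2,\qquad M=q+B+2,\qquad c=2q+(B+1)M.
\]
We attach the following paths, called \emph{legs}, to a free center $z$. The \emph{depth} of a vertex is its distance from $z$.
\begin{itemize}
\item For each $i$ there is an \emph{item leg} with $a_i$ vertices, all carrying main robots.
\item There are legs $T_0,\dots,T_{m-1}$ with $B+c+1$ vertices each, and a leg $T_m$ with $B+M$ vertices. Their vertices of depth larger than $B$ carry main robots. The first $B$ vertices are free in $T_0$, and carry obnoxious robots in $T_1,\dots,T_m$.
\end{itemize}
\end{construction}

Let $A$ consist of $z$, the legs $T_0,\dots,T_{m-1}$, and the first $M-1$ vertices of $T_m$. Then $|A|=k$. Let $f$ be the depth on $T_0,\dots,T_{m-1}$ and the negative depth elsewhere. Then $f(A)-f(R)=q+(B+1)M=c-q$.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
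$(\Rightarrow)$: For $j=1,\dots,m$, move the main robots from the item legs of the $j$th set to the first $B$ vertices of $T_{j-1}$. Then move the obnoxious robots of $T_j$ to these item legs. Robots travel one at a time, the shallowest first, each to the deepest free vertex of its new leg. Finally, shift the $M$ main robots of $T_m$ by $B+1$ positions towards $z$. The energy is $c$, and $R^\star=A$.

$(\Leftarrow)$: Take a plan of energy at most $c$ with $G[R^\star]$ connected. By Lemma~\ref{lem:pot}(c), $R^\star$ contains the leaves of $T_0,\dots,T_{m-1}$, and hence these legs and $z$. The other $M-1$ vertices of $R^\star$ form initial pieces of the remaining legs.

Suppose that $R^\star$ meets an item leg. Its deepest vertex on that leg has depth at most $B$, and the depths of the other $M-2$ vertices sum to at most $1+\dots+(M-2)$. Then $f(R^\star)\ge f(A)+M-1-B>f(A)+q$, contradicting Lemma~\ref{lem:pot}(a). Hence $R^\star=A$.

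It follows that at least $c-q$ moves of main robots increase $f$, and at most $q$ moves remain. An obnoxious robot would need at least $M-B>q$ moves to reach $T_m\setminus A$. So the $mB$ obnoxious robots end on the item legs and fill them, which takes at least $q$ moves. All bounds are therefore tight: each obnoxious robot follows a shortest path, and each move of a main robot increases $f$.

In particular, no main robot enters $T_m$ or an item leg, and those starting on $T_0,\dots,T_{m-1}$ never move. Robots on a leg cannot pass each other. Thus a main robot enters a leg only after all obnoxious robots have left it, and an obnoxious robot enters an item leg only after all main robots have left it.

Let $t_1<\dots<t_m$ be the times at which the last obnoxious robot of one of $T_1,\dots,T_m$ arrives at $z$. Let $J_j$ be the set of item legs without main robots at time $t_j$, and let $\sigma_j$ be their total number of vertices. At time $t_j$, at least $jB-1$ obnoxious robots are on legs of $J_j$, so $\sigma_j\ge jB-1$. At the same time, the $\sigma_j$ main robots from these legs are on the first $B$ vertices of $T_0$ or of the $j-1$ legs cleared earlier. So $\sigma_j\le jB$. By parity, $\sigma_j=jB$. Since $J_1\subseteq\dots\subseteq J_m$, the successive differences of these sets give the required partition.
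\end{proof}

\section{Movement on Planar and Minor-Free Graphs}\label{sec:alg}

\thmmain*

We first construct a suitable order of the vertices, and then give an algorithm that works on any graph with such an order.

\subsection{Ordering the Vertices}

Let $<$ be a linear order on $V$. For a partition $\PP$ of $V$ into intervals, let $G/\PP$ be the simple graph on $\PP$ in which two intervals are adjacent if an edge of $G$ joins them. An \emph{exit} of an interval $I$ is a vertex of $I\cap R$ with a neighbor in $R$ that comes after $I$. We need two properties.
\begin{itemize}
\item The order is \emph{$\beta$-sparse} if $G/\PP$ has at most $\beta|\PP|$ edges for every partition $\PP$ into intervals.
\item The order is \emph{compatible} if, for every interval $I$, all exits of $I$ lie in one component of $G[I\cap R]$. We denote the vertex set of this component by $K(I)$, and set $K(I)=\emptyset$ if there are no exits.
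\end{itemize}
In a \emph{preorder} of a rooted forest, the vertices of every subtree are consecutive, with its root first.

\begin{lemma}\label{lem:dfs}
If the restriction of $<$ to $R$ is a preorder of a depth-first forest of $G[R]$, then $<$ is compatible.
\end{lemma}
\begin{proof}
Let $u$ be an exit of $I$, with neighbor $v\in R$ after $I$. Let $w$ be the first vertex of $R$ after $I$. Every edge of $G[R]$ joins an ancestor and a descendant, so $v$ is a descendant of $u$. As $u<w\le v$, so is $w$. The path from the root to $w$ is increasing, so the ancestors of $w$ in $I$ form a subpath of it. This subpath contains all exits.
\end{proof}

\begin{lemma}\label{lem:planar}
If $G$ is planar, then a compatible $1728$-sparse order can be computed in polynomial time.
\end{lemma}
\begin{proof}
Add edges to obtain a connected plane graph $G'$. Contract each component of $G[R]$, choose a rooted spanning tree of the resulting graph, and lift its edges to $G'$. Each component of $G[R]$ then has an \emph{entry}, namely the endpoint of the edge to its parent. If the component is the root, choose its entry arbitrarily. Adding a depth-first tree of each component, started at its entry, gives a rooted spanning tree $T$ of $G'$. For $v\in R$, let $\rho(v)$ be the entry of its component. For $v\notin R$, let $\rho(v)=v$.

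Consider the tour around $T$ in the plane, starting and ending at the root. Let $\pi(v)$ be the time of its first visit to $v$. We order the vertices lexicographically by $(\pi(\rho(v)),\pi(v))$. This order is compatible by Lemma~\ref{lem:dfs}.

Let $\PP$ be a partition into $m$ intervals. Let $M$ consist of $s$ and $\rho(s)$ for the first vertex $s$ of each interval. Then $|M|\le2m$, and $M$ contains the root. Let $T_M$ be the smallest subtree of $T$ containing $M$. Let $M'$ consist of $M$ and the vertices of degree at least three in $T_M$, so that $|M'|\le4m$. The set $M'$ splits $T_M$ into fewer than $4m$ paths. Cut the tour at each traversal of an end edge of one of these paths. This yields at most $16m$ \emph{arcs}.

We claim that the vertices visited by one arc lie in at most six intervals. Let $W$ be the set of those in $T_M$, and let $U$ be the set of the others. Then $W$ is either a single vertex of $M'$ or the interior of one of the paths. The set $U$ is a union of whole subtrees hanging from $W$. Define the \emph{class} of a vertex $v$ as the list of outcomes of comparing $\pi(v)$ with $\pi(x)$ for $x\in M$. The interval containing $v$ is determined by the classes of $v$ and $\rho(v)$.

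No vertex of $M$ is first visited between the first visits to two vertices of $U$, and the same holds for $W$. Hence all of $U$ has one class, and all of $W$ has one class. Let $w$ be the topmost vertex of $W$, and let $v\in U\cup W$. Either $\rho(v)\in U\cup W$, or $w$ lies on the tree path from $\rho(v)$ to $v$, in which case $\rho(v)=\rho(w)$. This leaves two possible classes for $v$ and three for $\rho(v)$, which proves the claim.

A thin neighborhood of $T$ is a disk whose boundary follows the tour. The edges of $G'$ outside $T$ are non-crossing chords outside this disk. Join two arcs if they are consecutive or linked by a chord. The resulting graph is outerplanar, so it has at most $32m$ edges. The ends of each edge of $G$ are visited by one arc or by two joined arcs. Hence $G/\PP$ has at most $6^2(16m+32m)=1728m$ edges.
\end{proof}

\begin{lemma}\label{lem:minor}
For every $h$ there is a $\beta$ such that a compatible $\beta$-sparse order of a $K_h$-minor-free graph can be computed in polynomial time.
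\end{lemma}
\begin{proof}
Let $F$ be a depth-first forest of $G[R]$, with the vertices of $V\setminus R$ added as isolated roots. Compute $\prec$ by Theorem~\ref{thm:known}(a). Let $<$ be the preorder of $F$ in which roots and siblings are sorted by $\prec$. It is compatible by Lemma~\ref{lem:dfs}.

We have $u<v$ if and only if $u$ is a proper ancestor of $v$, or there are two roots or two siblings $u'\prec v'$ with $u'\preceq_F u$ and $v'\preceq_F v$. This is a first-order definition. By Theorem~\ref{thm:known}(b), the twin-width of $(G,<)$ is bounded in terms of $h$. Take $t$ from Theorem~\ref{thm:known}(c), and let $s=t^2h$.

A zone with at most $t$ distinct rows and at most $t$ distinct columns splits into at most $t^2$ constant submatrices. Since $G$ has no $K_{h,h}$ subgraph, each all-one submatrix has fewer than $h$ rows or fewer than $h$ columns. So the ones of such a zone can be covered by fewer than $s$ rows and columns in total.

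Suppose that the adjacency matrix has a $ts$-division with a one in every zone. Merging groups of $s$ consecutive intervals gives a $t$-division in which every zone contains $s$ ones in pairwise different rows and columns. This contradicts the choice of $t$. Consequently, the adjacency matrix of $G/\PP$ has no such $ts$-division either, for any partition $\PP$ into intervals. Theorem~\ref{thm:known}(d) finishes the proof.
\end{proof}

From now on, $<$ is a compatible $\beta$-sparse order for a constant integer $\beta\ge1$, and $d=8\beta$. Constants in $O$-notation may depend on $\beta$, except in $n^{O(1)}$. Note that induced subgraphs and quotients by intervals inherit $\beta$-sparse orders.

\begin{lemma}\label{lem:merge}
In polynomial time, we can compute a sequence of partitions into intervals that starts with the singletons and ends with $\{V\}$, with the following properties. Each partition arises from the previous one by merging two consecutive intervals. In each partition $\PP$, every interval with at least two vertices has degree at most $d$ in $G/\PP$.
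\end{lemma}
\begin{proof}
If there are $m\ge2$ intervals, then the degree sums of the $m-1$ consecutive pairs add up to at most $4\beta m$. So some pair has degree sum at most $8\beta$, and we merge it. This does not increase the degree of any other interval.
\end{proof}

The next proof is Klazar's halving argument~\cite{Kla}.

\begin{lemma}\label{lem:count}
Up to order-preserving isomorphism, there are $2^{O(p)}$ graphs with a $\beta$-sparse order and at most $p$ vertices.
\end{lemma}
\begin{proof}
Let $g(p)$ count those with exactly $p$ vertices, and let $q=\lceil p/2\rceil$. Merging consecutive vertices in pairs gives a $\beta$-sparse quotient with $q$ vertices and at most $\beta q$ edges. The graph is recovered by choosing one of at most $15$ patterns for each edge of the quotient, and deciding for each pair whether it is an edge. Hence $g(p)\le g(q)\,(2\cdot15^\beta)^q$ for $p\ge2$, and the claim follows.
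\end{proof}

\subsection{Partial Solutions}

Set $p=2c$. A \emph{sketch} is a pair $X=(U_X,U_X^\star)$ with $U_X^\star\subseteq U_X\subseteq V$. Its \emph{outcome} is
\[
R_X=(R\setminus U_X)\cup U_X^\star.
\]
We restrict sketches to vertex sets, and form unions of disjoint sketches, componentwise. The \emph{shape} of $X$ is the ordered graph $G[U_X]$, up to order-preserving isomorphism, with the vertices of $R$, $O$ and $U_X^\star$ marked.

We call $X$ \emph{realizable} if $|U_X|\le p$ and the robots starting in $U_X$ have a plan in $G[U_X]$, of energy at most $c$, that brings the main robots among them to $U_X^\star$. This depends only on the shape. It can be tested in $2^{O(p)}$ time by a shortest path computation. Indeed, there are at most $3^p$ ways to make each vertex free, main or obnoxious. A step leaves each of the at most $\beta p$ edges unused or uses it in one of two directions.

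A plan of energy at most $c$ moves robots along edges that cover at most $2c$ vertices. So the sets $R^\star$ of such plans are exactly the outcomes of realizable sketches. We try all choices of a vertex $r\in V$. For fixed $r$, call $X$ \emph{good} if it is realizable, $r\in R_X$, and $G[R_X]$ is connected. It remains to find a good sketch, if there is one.

A \emph{cut} of a set $A\subseteq V$ is a map $\lambda\colon V\to\{0,1,2\}$ that satisfies the following conditions.
\begin{itemize}
\item At each vertex $v$: we have $\lambda(v)=0$ if and only if $v\notin A$, and $\lambda(v)\ne2$ if $v=r$.
\item At each edge: its ends do not have the values $1$ and $2$.
\end{itemize}
If $G[A]$ has $\gamma$ components, then there are $2^{\gamma-1}$ cuts if $r\in A$, and $2^\gamma$ cuts otherwise. The outcome of a realizable sketch is non-empty. Hence \emph{a realizable sketch is good if and only if its outcome has an odd number of cuts}.

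\paragraph{Fragments.}
Fix a partition $\PP$ from Lemma~\ref{lem:merge}. We call its singletons \emph{hubs}, and identify them with their vertices. The other intervals are \emph{blocks}. Let $\Gamma$ be the subgraph of $G/\PP$ induced by the blocks. Its maximum degree is at most $d$. Let $\Gamma^2$ be the graph in which blocks at distance at most two in $\Gamma$ are adjacent.

The \emph{support} of a sketch $X$ is the set of blocks that meet $U_X$. A \emph{$\PP$-fragment} is a sketch $Y$ such that $1\le|U_Y|\le p$, the set $U_Y$ contains no hub, and the support of $Y$ is connected in $\Gamma^2$. Any sketch with at most $p$ vertices splits into its restriction to the hubs and \emph{its $\PP$-fragments}, one for each component of its support in $\Gamma^2$.

The support of a fragment is the vertex set of a walk with fewer than $2p$ steps in $\Gamma^2$, which can start at any of its blocks. As $\Gamma^2$ has maximum degree at most $d^2$, a given block lies in only $2^{O(p)}$ possible supports.

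The \emph{type} of a fragment $Y$ consists of its support, its shape and, for each vertex of $U_Y$ in order, its block and its set of adjacent hubs. A given support has $2^{O(p)}$ types. Indeed, there are $2^{O(p)}$ shapes by Lemma~\ref{lem:count}. The assignment of vertices to blocks is monotone and onto, so it has at most $2^p$ possibilities. Each vertex has at most $2^d$ possible sets of adjacent hubs.

\paragraph{Terminals.}
Fix a support $S$ of a fragment. For $i\in\{1,2\}$, let $S_i$ be the set of blocks at distance at most $i$ from $S$ in $\Gamma$. Define
\[
B=\{\text{hubs adjacent to a block of }S_1\}\ \cup\bigcup_{P\in S_2\setminus S}K(P),
\qquad
D=\Big(\bigcup_{P\in S_1}P\Big)\setminus B.
\]
All blocks of $S$ are contained in $D$. The set $B$ may be large, but it consists of $O(p)$ \emph{terminals}, each a hub or a set $K(P)$. Let $\Lambda$ be the set of maps $B\to\{0,1,2\}$ that are constant on each terminal. Then $|\Lambda|=2^{O(p)}$.

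For a fragment $Y$ with support $S$, we define a vector $\varphi_Y\in\mathbb F_2^\Lambda$. Its entry $\varphi_Y(\chi)$ is the parity of the number of extensions of $\chi$ to $D\cup B$ that satisfy the conditions for a cut of $R_Y$ at the vertices of $D$ and at those edges of $G[D\cup B]$ that meet $D$. Each entry can be computed in polynomial time, because each component of $G[R_Y\cap D]$ independently receives one of its permitted values from $\{1,2\}$.

\begin{lemma}\label{lem:exchange}
Let $Z$ be a sketch such that $U_Z$ avoids all blocks of $S_2$.
\begin{enumerate}
\item[(a)] If $Y$ and $Y'$ are fragments of the same type with support $S$, then $Y\cup Z$ and $Y'\cup Z$ have the same shape.
\item[(b)] There is a vector $\psi_Z\in\mathbb F_2^\Lambda$ such that, for every fragment $Y$ with support $S$, the number of cuts of $R_{Y\cup Z}$ has parity $\langle\varphi_Y,\psi_Z\rangle$.
\end{enumerate}
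\end{lemma}
\begin{proof}
(a) The order-preserving bijection from $U_Y$ to $U_{Y'}$ keeps every vertex in its block. It therefore preserves the position of the vertex relative to $U_Z$. All neighbors of $U_Y$ or $U_{Y'}$ in $U_Z$ are hubs, and adjacency to hubs is recorded in the type.

(b) Let $A=R_{Y\cup Z}$. Since $U_Y\subseteq D$ and $U_Z\cap D=\emptyset$, we have
\[
A\cap D=R_Y\cap D\qquad\text{and}\qquad A\setminus D=R_Z\setminus D.
\]
Moreover, $A\cap P=R\cap P$ for all $P\in S_2\setminus S$. So each terminal $K(P)$ is a connected subset of $A$, and every cut of $A$ restricts to a member of $\Lambda$.

We claim that no edge of $G[A]$ joins a vertex $u\in D$ to a vertex $v\notin D\cup B$. Suppose otherwise, and let $P\in S_1$ be the block of $u$. As $v\notin D\cup B$, it is not a hub and lies in no block of $S_1$. So $v$ lies in a block $P'\in S_2\setminus S_1$, which implies $P\notin S$. Both blocks thus belong to $S_2\setminus S$, and hence $u,v\in R$. The earlier of $u$ and $v$ is an exit of its block. It therefore lies in $K(P)$ or $K(P')$, and so in $B$, a contradiction.

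By the claim, the conditions at edges between $D$ and $V\setminus(D\cup B)$ follow from the conditions at the vertices. Hence the cuts of $A$ that extend a given $\chi\in\Lambda$ correspond to pairs of two independent extensions. The first is an extension to $D\cup B$ as in the definition of $\varphi_Y(\chi)$. The second is an extension to $V\setminus D$ that satisfies the conditions for a cut of $R_Z$ at all vertices and edges of $G-D$. Let $\psi_Z(\chi)$ be the parity of the number of extensions of the second kind. It does not depend on $Y$, and summing over $\chi$ proves (b).
\end{proof}

\subsection{The Algorithm}

A family $\FF$ of $\PP$-fragments is \emph{sufficient} if either no good sketch exists, or some good sketch has all its $\PP$-fragments in $\FF$. It is \emph{reduced} if it has at most $|\Lambda|$ members of each type, where $\Lambda$ is defined for the support of that type. A reduced family has $2^{O(p)}$ members that meet any given block, and thus $2^{O(p)}\cdot n$ members in total.

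\begin{lemma}\label{lem:reduce}
Given a sufficient family $\mathcal C$, we can compute a reduced sufficient subfamily in $2^{O(p)}\cdot(n+|\mathcal C|)^{O(1)}$ time.
\end{lemma}
\begin{proof}
For each type, use Gaussian elimination to keep members whose vectors $\varphi_Y$ form a basis of the span of all vectors of members of that type.

Let $X$ be a good sketch with all fragments in $\mathcal C$, and suppose that one of them, $Y$, was discarded. Let $S$ be the support of $Y$, and write $X=Y\cup Z$. As $S$ is a component of the support of $X$ in $\Gamma^2$, the set $U_Z$ avoids the blocks of $S_2$. By Lemma~\ref{lem:exchange}(b), $\langle\varphi_Y,\psi_Z\rangle=1$.

The vector $\varphi_Y$ is a sum of vectors of kept members of the same type. So one of these members, $Y'$, satisfies $\langle\varphi_{Y'},\psi_Z\rangle=1$. By Lemma~\ref{lem:exchange}, the sketch $Y'\cup Z$ is realizable and its outcome has an odd number of cuts. Hence it is good. Its fragments are $Y'$ and the other fragments of $X$. Repeating this exchange removes all discarded fragments.
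\end{proof}

\begin{lemma}\label{lem:step}
Let $\PP'$ follow $\PP$ in the sequence of Lemma~\ref{lem:merge}. Given a reduced sufficient family $\FF$ for $\PP$, we can compute a sufficient family for $\PP'$ in $2^{O(p)}\cdot n^{O(1)}$ time.
\end{lemma}
\begin{proof}
Let $Q$ be the new block, and let $\Gamma'$ be the graph on the blocks of $\PP'$. Let $N$ be the union of the at most $d^2+1$ blocks at distance at most two from $Q$ in $\Gamma'$. At most $d^2+2$ blocks of $\PP$ lie in $N$. Call a $\PP$-fragment \emph{near} if it meets $N$. Then $\FF$ has $2^{O(p)}$ near members. We output
\begin{itemize}
\item all members of $\FF$ that are not near, and
\item all $\PP'$-fragments that are a disjoint union of at most $d^2+2$ near members of $\FF$ and a possibly empty sketch on the hubs of $\PP$ in $Q$.
\end{itemize}
The members of the first kind are $\PP'$-fragments. There are at most two hubs of $\PP$ in $Q$, and $d$ is a constant. So only $2^{O(p)}$ unions have to be examined.

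Let $X$ be a good sketch with all its $\PP$-fragments in $\FF$, and let $Y$ be one of its $\PP'$-fragments. Merging does not increase distances between blocks. So $Y$ is a union of $\PP$-fragments of $X$ and a sketch on the hubs of $\PP$ in $Q$.

Suppose that one of these fragments, $Y_0$, is not near. Then every path of length at most two in $\Gamma'$ that starts in the support of $Y_0$ avoids $Q$, and is therefore a path in $\Gamma$. So the support of $Y_0$ is still a component of the support of $X$, and $Y=Y_0$. Otherwise, all these fragments are near. Their supports are disjoint, so there are at most $d^2+2$ of them. In both cases, $Y$ is in the output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute a compatible $\beta$-sparse order by Lemma~\ref{lem:planar} or Lemma~\ref{lem:minor}, and the partitions by Lemma~\ref{lem:merge}. Do the following for each $r\in V$. The first partition has no blocks, so the empty family is reduced and sufficient for it. Apply Lemmas~\ref{lem:step} and~\ref{lem:reduce} alternately, until a reduced sufficient family for $\{V\}$ is obtained. For this partition, every non-empty sketch with at most $p$ vertices is a single fragment. So it suffices to test whether the empty sketch or some member of the family is good.

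There are $n$ choices of $r$ and $n-1$ merges. Each merge, and the final test, takes $2^{O(p)}\cdot n^{O(1)}$ time. Since $p=2c$, the theorem follows.
\end{proof}

\thmpi*

\begin{proof}
Set $p=2c+k$, and call a sketch $X$ good if it is realizable, $R\subseteq U_X$, and $G[U_X^\star]\in\Pi$. Such a sketch exists exactly for yes-instances. The condition $R\subseteq U_X$ says that $k$ vertices of the shape are marked as belonging to $R$. Hence being good depends only on the shape. By Lemma~\ref{lem:exchange}(a), we may replace the basis in Lemma~\ref{lem:reduce} by one arbitrary member of each type. The rest of the algorithm is unchanged, and no vertex $r$ is needed. The property $\Pi$ is tested only for the $2^{O(p)}$ members of the last family.
\end{proof}

\section{Conclusion}

We have shown that movement to connectivity takes single-exponential time in the energy on every class excluding a fixed minor. In contrast, the problem is W[1]-hard in $k+c$ on unit disk graphs, and NP-hard already on trees. We did not optimize the base of the exponential, which is large, and we prove no matching lower bound. The following questions remain.
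\begin{itemize}
\item Can the problem be solved in $2^{o(c)}\cdot n^{O(1)}$ time on planar graphs?
\item On unit disk graphs, is there a $(1+\varepsilon)$-approximation that is fixed-parameter tractable in $k+c$ for every fixed $\varepsilon>0$?
\item Our reduction for trees uses many main robots. What is the complexity on trees with parameter $k$?
\end{itemize}

\end{document}
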